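\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{Null controllability of the singular stochastic Grushin equation by one control away from the degeneracy: the exponent one and a sharp width of analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic Grushin equation on the unit square, with degeneracy $x^{2\gamma}$, singular potential $\sigma/x^2$, $\sigma\le\frac14$, and noise $\beta u\,\dd B$. The only control acts in the drift, on the strip $\{x>a\}$. Let $\beta(x,y)$ be deterministic, nonconstant, analytic, even across the horizontal sides, and holomorphic in $y$ up to $|{\rm Im}\,y|\le a^2/2$. We prove that the equation is null controllable in some time if and only if $\gamma=1$ and $\beta$ is even in $x$. The minimal time is then $a^2/(4+4\sqrt{1/4-\sigma})$. In particular, every such noise rules out null controllability in the whole range $0<\gamma<1$. The width $a^2/2$ is sharp: for $\gamma=1$ and a Baire generic $\beta(y)$ holomorphic in any narrower strip, null controllability fails in every time.
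\end{abstract}

\section{Introduction}

Fix a one-dimensional standard Brownian motion $B$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F_t\}_{t\ge0}$ be its augmented natural filtration. Put $I_x=I_y=(0,1)$, $I=I_x\times I_y$, $Q_T=I\times(0,T)$ and $\Sigma_T=\partial I\times(0,T)$. Our object is the controlled stochastic Grushin equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\dd u-u_{xx}\dd t-x^{2\gamma}u_{yy}\dd t-\frac{\sigma}{x^2}u\,\dd t=(\alpha u+g\one_\omega)\dd t+\beta u\,\dd B(t)&{\rm in}\ Q_T,\\
u=0&{\rm on}\ \Sigma_T,\\
u(0)=u_0&{\rm in}\ I,
\end{array}\right.
\end{equation}
where $\gamma>0$, $\sigma\le\frac14$, and $\alpha,\beta$ are real, bounded and adapted. For $a\in(0,1)$ we write
\[
\omega=(a,1)\times I_y,\qquad \nu=\sqrt{\tfrac14-\sigma},\qquad \kappa=2+2\nu,\qquad T_*=\frac{a^2}{2\kappa}=\frac{a^2}{4(1+\nu)}.
\]

Yan, Wu, Lu and Wang \cite{YWLW} proved null controllability for all $\gamma>0$, $T>0$ and $0\le\sigma<\frac14$, at two prices. Their drift control acts on $(0,a)\times I_y$, which touches the degeneracy line $\{x=0\}$. They also use a second control, which acts in the diffusion on all of $I$. We ask what happens when no control at all acts near the degeneracy.

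\vspace{2mm}
{\noindent\bf Null controllability with one control.} For each $u_0\in L^2(I)$, find an adapted square integrable $g$ for which the solution of \eqref{eq} satisfies $u(T)=0$, $\mathbb P$-a.s.

\vspace{2mm}
{\noindent\bf Minimal time.} Determine the infimum $T_{\min}\in[0,+\infty]$ of the times $T$ at which this is possible.

\vspace{2mm}
For the deterministic equation with $\sigma=0$, Beauchard, Cannarsa and Guglielmi \cite{BCG} found three regimes. Null controllability from a vertical strip away from the degeneracy holds in every time if $\gamma<1$, only in large time if $\gamma=1$, and never if $\gamma>1$. Exact minimal times for $\gamma=1$ were obtained in \cite{BMM,BDE}. With the singular potential, large time controllability for $\gamma=1$ is due to Cannarsa and Guglielmi \cite{CG}. For $\sigma<\frac14$, Vanlaere \cite{V} showed that the minimal time is $T_*$ if $\gamma=1$ and infinite if $\gamma>1$. When $\alpha=0$, these results pass to \eqref{eq} if $\beta$ is constant, by multiplying the solution and the control by an exponential martingale. They also pass to the system with a diffusion control on all of $I$, because that control can cancel the noise.

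For uniformly parabolic stochastic equations, the control problem goes back to \cite{BRT}. Tang and Zhang \cite{TZ} solved it with two controls, and L\"u \cite{Lu} with one control when the noise coefficient does not depend on the space variable. Space-dependent coefficients have been treated only recently. Huang and Liu \cite{HL} gave a one-dimensional counterexample, in which a smooth coefficient vanishes near the control set and equals one on another interval. In the positive direction, L\"u and Wang \cite{LW} proved that one control suffices on the torus for analytic coefficients, however small the width of analyticity. See \cite{LiuWu} for measurable control sets and \cite{HP} for cylindrical noise.

These results suggest that an analytic noise should leave the three regimes of the Grushin equation intact. We show that it does not. The range $\gamma<1$, which is the best one without noise, is lost entirely. Only the critical exponent $\gamma=1$ survives, and there the width of analyticity must be compared with the Agmon distance $a^2/2$ from the degeneracy line to $\omega$.

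Below, $L^p_{\mathcal F}(0,T;X)$ denotes the usual space of adapted $X$-valued processes, and $C,c$ are positive constants that may change from line to line. We use two assumptions on the coefficients.

\begin{itemize}
\item[(A)] $\alpha=0$, and $\beta\in L^\infty(I)$ is deterministic and independent of $t$. Near $[0,a]\times[0,1]$ it agrees with a nonconstant function that is real analytic near $[0,a]\times\mathbb R$, and even and $2$-periodic in $y$.
\item[(B)] $\alpha,\beta\in L^\infty_{\mathcal F}(0,T;L^\infty(I))$, and there are a complex neighbourhood $\mathcal U$ of $[0,a^2]$ and constants $r>a^2/2$, $M>0$ with the following property. For a.e. $t$, $\mathbb P$-a.s., each of $\alpha,\beta$ has the form $F(x^2,y)$ for $x^2\in\mathcal U$, where $F$ is holomorphic and bounded by $M$ on $\mathcal U\times\{|{\rm Im}\,y|<r\}$, and even and $2$-periodic in $y$.
\end{itemize}
The symmetry in $y$ means evenness across $y=0$ and $y=1$. It makes the coefficients compatible with the Dirichlet condition on these sides, and it is automatic for coefficients independent of $y$.

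The first result is an obstruction created by the degeneracy line.

\begin{thm}\label{T1}
Let $\gamma>0$, $\sigma\le\frac14$, and assume (A). Suppose that $\gamma$ is not an integer, or that $\beta$ is not even in $x$ near $x=0$. Then there is an eigenfunction $u_0$ of the Grushin operator such that, for every $T>0$ and every $g\in L^2_{\mathcal F}(0,T;L^2(\omega))$, the solution of \eqref{eq} satisfies
\[
\E\int_{I\setminus\omega}|u(T)|^2\dd x\dd y>0 .
\]
In particular $T_{\min}=+\infty$.
\end{thm}

The second result shows that one control suffices for $\gamma=1$. Here the coefficients may be random and may depend on all variables.

\begin{thm}\label{T2}
Let $\gamma=1$, $\sigma\le\frac14$, $T>T_*$, and assume (B). Then for every $u_0\in L^2(I)$ there is $g\in L^2_{\mathcal F}(0,T;L^2(\omega))$, of norm at most $C\|u_0\|_{L^2(I)}$, for which the solution of \eqref{eq} satisfies $u(T)=0$, $\mathbb P$-a.s.
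\end{thm}

The third result shows that the number $a^2/2$ in (B) cannot be lowered. For $r>0$, let $\mathcal A_r$ be the Banach space of real functions $\beta(y)=\sum_{n\ge0}\hat\beta_n\cos(n\pi y)$ with finite norm $\sum_n|\hat\beta_n|e^{r\pi n}$. Its elements are bounded and holomorphic in $\{|{\rm Im}\,y|<r\}$.

\begin{thm}\label{T3}
Let $\gamma=1$, $\sigma\le\frac14$, $\alpha=0$ and $0<r<\frac12$. For all $\beta$ in a dense $G_\delta$ subset of $\mathcal A_r$ and all $a\in(0,1)$,
\[
T_{\min}=T_*\quad{\rm if}\ \frac{a^2}2<r,\qquad\qquad T_{\min}=+\infty\quad{\rm if}\ \frac{a^2}2>r .
\]
\end{thm}

Theorems \ref{T1} and \ref{T2}, with the deterministic lower bounds, give a classification.

\begin{cor}\label{Cor}
Let $\gamma>0$, $\sigma\le\frac14$, and assume (A), with $\beta$ holomorphic near $[0,a]\times\{|{\rm Im}\,y|\le a^2/2\}$. Then $T_{\min}=T_*$ if $\gamma=1$ and $\beta$ is even in $x$ near $x=0$. In all other cases $T_{\min}=+\infty$.
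\end{cor}

{\noindent\bf Remark 1.1.} The corollary covers every nonconstant polynomial in $x$ and $\cos\pi y$, however small. For $\beta=x^2$ or $\beta=\cos\pi y$, the equation is null controllable in some time exactly when $\gamma=1$. For $\beta=x$ it never is. The borderline cases $T=T_*$ and $a^2/2=r$ are not decided here.

\vspace{2mm}
{\noindent\bf Remark 1.2.} Near $x=0$, the eigenfunctions are $x^{\nu+1/2}$ times series in $x^2$ and $x^{2+2\gamma}$. Under the assumptions of Theorem \ref{T1}, multiplication by $\beta$ breaks the relations between their coefficients and creates a singularity of finite order. We isolate it with Wiener integrals of Legendre polynomials, and show that the noise renews it faster than the control can react. The loss of regularity caused by a noise that is incompatible with a boundary condition goes back to Flandoli \cite{F}. The monotonicity used in Section 4 is a discrete form of logarithmic convexity, as in \cite{BT}. The proof uses the equation only in $\{x<a\}$, so a diffusion control supported in $\omega$ would not help.

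\vspace{2mm}
{\noindent\bf Remark 1.3.} The proof of Theorem \ref{T2} follows the scheme of \cite{AEWZ,LW}: analyticity, propagation of smallness and telescoping. Gaussian weights for single Fourier modes, and the role of the width $a^2/2$ for initial data, come from \cite{BDE,BMM}. The new point is an analyticity estimate in the variable $x^2$. It holds up to the singular line, uniformly in the frequencies, which the noise couples.

\vspace{2mm}
Section 2 sets up the equation. Section 3 contains the two main estimates. Sections 4, 5 and 6 prove Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively. Corollary \ref{Cor} is proved at the end of Section 5.

\section{Well-posedness and preliminaries}

Let $Y=L^2(I_y)$, with norm $|\cdot|$, and let $\Lambda=(-\partial_y^2)^{1/2}$ with Dirichlet conditions. We identify elements of $Y$ with their odd $2$-periodic extensions. Then $D(\Lambda^\infty)$ consists of the smooth odd periodic functions, and it is stable under multiplication by smooth even periodic functions.

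Division by $x^{\nu+1/2}$ maps $L^2(I)$ isometrically onto
\[
H=L^2\big((0,1),x^{2\nu+1}\dd x;Y\big),
\]
whose norm we denote by $\|\cdot\|$. From now on we work in $H$. The Grushin operator becomes
\[
\mathcal L=L+x^{2\gamma}\Lambda^2,\qquad L=-\partial_x^2-\frac{2\nu+1}{x}\partial_x .
\]
Let $A$ be its Friedrichs extension from $C_0^\infty(I)$, let $Q$ be the form of $A$, and put $S(t)=e^{-tA}$. This fixes the meaning of the boundary condition in \eqref{eq}. Since $2\nu+1\ge1$, the point $x=0$ has zero capacity. Hence $x^\mu\varphi(y)$, cut off near $x=1$, lies in the form domain whenever $\mu\ge0$ and $\varphi\in D(\Lambda)$. For Lipschitz $\phi=\phi(x)$ we have
\begin{equation}\label{ims}
Q(f,\phi^2f)=Q(\phi f,\phi f)-\|\phi'f\|^2 .
\end{equation}

By the standard variational theory \cite{LZ}, \eqref{eq} has a unique solution in $L^2_{\mathcal F}(\Omega;C([0,T];H))\cap L^2_{\mathcal F}(0,T;D(A^{1/2}))$. For $v_T\in L^2(\Omega,\mathcal F_T;H)$, the adjoint equation
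\begin{equation}\label{adj}
\dd v=(Av-\alpha v-\beta V)\dd t+V\dd B(t),\qquad v(T)=v_T,
\end{equation}
has a unique solution, with $v$ in the same space and $V\in L^2_{\mathcal F}(0,T;H)$. By duality, null controllability in time $T$ is equivalent to the inequality
\begin{equation}\label{obs}
\|v(0)\|^2\le C\mathcal O^2,\qquad \mathcal O^2:=\E\int_0^T\|\one_\omega v\|^2\dd t,
\end{equation}
for all $v_T$, and this inequality bounds the norm of the control.

On the mode $\sin\eta y$, $\eta\in\{\pi,2\pi,\dots\}$, the operator $A$ acts as $A_\eta=L+\eta^2x^{2\gamma}$. We write $S_\eta(t)=e^{-tA_\eta}$. Let $\lambda_\eta$ be the lowest eigenvalue of $A_\eta$, let $\varphi_\eta>0$ be the normalized ground state, and put $\Gamma_\mu(x)=e^{-\mu x^2/2}$.

\begin{lem}\label{basic}
(i) We have $A\ge1$, $A\ge c\Lambda^{2/(1+\gamma)}$ and
\begin{equation}\label{bern}
\sup_x|(S(t)f)(x)|\le Ct^{-(\nu+1)/2}\|f\| .
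\end{equation}
(ii) Let $\gamma=1$. Then $A\ge\kappa\Lambda$, and the second eigenvalue of $A_\eta$ is at least $(\kappa+4)\eta$. As $\eta\to\infty$, we have $\lambda_\eta=\kappa\eta+o(1)$ and $\|\varphi_\eta-\Gamma_\eta/\|\Gamma_\eta\|\|\to0$. Moreover
\begin{equation}\label{comp}
0\le S_\eta(t)\Gamma_\mu\le e^{-\kappa\mu t}\Gamma_\mu\qquad{\rm for}\ 0<\mu\le\eta .
\end{equation}
\end{lem}

{\noindent\bf Proof.} The lowest eigenvalue of $L$ on $(0,1)$ is the square of the first positive zero of $J_\nu$, which exceeds $1$. The second bound follows by comparison with the half-line and scaling. The kernel of $S_\eta(t)$ is nonnegative and is dominated by the Bessel heat kernel
\[
(2t)^{-1}(xx')^{-\nu}e^{-(x^2+x'^2)/4t}I_\nu(xx'/2t)\le Ct^{-\nu-1}.
\]
This gives \eqref{bern} for each mode, and we sum the squares.

For $\gamma=1$, the operator on the half-line has eigenvalues $(\kappa+4i)\eta$, $i\ge0$, and ground state $\Gamma_\eta$. The spectral assertions follow from the min-max principle, with a cut-off of $\Gamma_\eta$ as test function. Finally, $(L+\eta^2x^2)\Gamma_\mu=(\kappa\mu+(\eta^2-\mu^2)x^2)\Gamma_\mu\ge\kappa\mu\Gamma_\mu$, so the maximum principle gives \eqref{comp}. \hfill$\Box$

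\vspace{2mm}
The next lemma is the deterministic obstruction of \cite{BCG,V}. We recall the argument, which also covers $\sigma=\frac14$.

\begin{lem}\label{det}
Let $\alpha=0$. Then $T_{\min}=+\infty$ if $\gamma>1$, and $T_{\min}\ge T_*$ if $\gamma=1$.
\end{lem}

{\noindent\bf Proof.} By scaling, $\lambda_\eta\le C\eta^{2/(1+\gamma)}$. Apply \eqref{ims} with $\phi=e^\psi$, where $\psi=(1-\epsilon)\eta x^{1+\gamma}/(1+\gamma)$ and $0<\epsilon<a$. This gives
\[
\int_0^1(\epsilon\eta^2x^{2\gamma}-\lambda_\eta)e^{2\psi}\varphi_\eta^2\,x^{2\nu+1}\dd x\le0 .
\]
For large $\eta$ the bracket is at least $1$ on $x\ge\epsilon$, so $\|\one_{x>a}\varphi_\eta\|^2\le\lambda_\eta e^{2\psi(\epsilon)-2\psi(a)}$. The pair $v=e^{-\lambda_\eta(T-t)}\varphi_\eta\sin\eta y$, $V=0$ solves \eqref{adj}. Since $\epsilon$ is arbitrary, \eqref{obs} forces $\lambda_\eta T\ge\eta a^{1+\gamma}/(1+\gamma)-o(\eta)$. Both assertions follow. \hfill$\Box$

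\section{Estimates for the stochastic Grushin equation}

The first estimate of this section measures the singularity that the noise creates on $\{x=0\}$. The second is a weighted observability estimate for the backward equation.

\subsection{Estimate at the degeneracy line}

In this subsection the assumptions of Theorem \ref{T1} are in force. Fix a smooth function $\chi(x)$ equal to $1$ on $[0,a/3]$ and to $0$ on $[a/2,1]$. Let $b$ be the product of $\beta$ with a smooth function of $x$ that equals $1$ on $[0,2a/3]$ and vanishes near $[a,1]$. Put $\omega'=[a/4,3a/5]\times I_y$.

For an integer $n$ and $\rho>0$, let ${\rm Le}_n$ be the Legendre polynomial of degree $n$, and set
\begin{equation}\label{filter}
h(t)=\rho^{-1}{\rm Le}_n(1-2t/\rho),\qquad R=\int_0^\rho h(t)\,S(t)\,b\,S(\rho-t)\,\dd t .
\end{equation}
On $[0,\rho]$, the function $h$ is orthogonal to all polynomials of degree less than $n$. It satisfies $|h|\le h(0)=\rho^{-1}$ and $|h'|\le n(n+1)\rho^{-2}$.

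Every $f\in D(A^\infty)$ has a trace $f(0)\in D(\Lambda^\infty)$ on $\{x=0\}$, as Lemma \ref{expansion} will show. The next theorem says that $R$ detects this trace and almost annihilates what comes from $\omega'$.

\begin{thm}\label{main1}
There are a nonzero differential operator $P$ in $y$ and positive constants $\theta,\varepsilon,N,n_0,c,C$ with the following property. Put $[f]=|Pf(0)|$. Then $[f]\le C\|A^Nf\|$ on $D(A^\infty)$. For $n\ge n_0$, $0<\rho\le n^{-5}$, $1/n\le\tau\le1$ and $z\in H$,
\begin{align}
\rho^{-\theta}\|RS(\tau)z\|&\le C[S(\tau)z]+C\rho^\varepsilon n^N\|z\|,\label{up}\\
\rho^{-\theta}\|RS(\tau)z\|&\ge cn^{-2\theta-2}[S(\tau)z]-C\rho^\varepsilon n^N\|z\|,\label{low}\\
\|RS(\tau)\one_{\omega'}z\|&\le Ce^{-c/\tau}\|z\|.\label{loc}
\end{align}
\end{thm}

We begin with the behaviour of $f\in D(A^\infty)$ at $x=0$. A function $F$ that depends linearly on $f$ is called $O(x^\mu)$ if for all $i,l$ there are $C,N$ such that
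\[
|\Lambda^l(x\partial_x)^iF(x)|\le Cx^\mu\|A^Nf\|,\qquad 0<x\le a .
\]
Put $s=2+2\gamma$ and $p(\mu)=\mu(\mu+2\nu)$, so that $Lx^\mu=-p(\mu)x^{\mu-2}$. For $j\ge0$ define the formal series
\[
\Phi_j=\sum_{l\ge0}d_{j,l}\,x^{2j+sl}\Lambda^{2l},\qquad d_{j,0}=1,\qquad d_{j,l}=\frac{d_{j,l-1}+p(2j)d_{j-1,l}}{p(2j+sl)}\quad(l\ge1).
\]
They satisfy $\mathcal L\Phi_0=0$ and $\mathcal L\Phi_j=-p(2j)\Phi_{j-1}$. Let $\Phi_j^K$ be the sum of the terms of $\Phi_j$ whose exponent is less than $K$, and write $d_j=d_{j,1}$. We have $d_0=1/p(s)$, and $p(2j+s)>p(2j)+p(s)$ for $j\ge1$. Induction on $j$ therefore gives
\begin{equation}\label{dj}
0<d_j<d_0\qquad(j\ge1).
\end{equation}

\begin{lem}\label{expansion}
(i) For $f\in D(A^\infty)$ and every $K$,
\[
f=\sum_j\Phi_j^Kc_j(f)+O(x^K),\qquad c_0(f)=f(0),\quad c_j(f)=\frac{(-1)^j(A^jf)(0)}{p(2)p(4)\cdots p(2j)} .
\]
Each norm $|\Lambda^lc_j(f)|$ is at most $C\|A^Nf\|$ for some $N$.

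(ii) If $K\ge2m$, then $\varphi\mapsto\chi\Phi_j^K\varphi$ is continuous from $D(\Lambda^\infty)$ to $D(A^m)$.
\end{lem}

{\noindent\bf Proof.} By Lemma \ref{basic}(i), $\Lambda$ acts continuously on $D(A^\infty)$, and $\sup_x|\Lambda^lf(x)|\le C\|A^Nf\|$ with $N$ depending on $l$. Thus $f$ is a bounded solution of $Lf=F$, with bounded right side $F=Af-x^{2\gamma}\Lambda^2f$. The nonconstant solutions of the homogeneous equation are unbounded. Hence $f(0)$ exists and
\begin{equation}\label{volt}
f=f(0)+\mathcal G\big(Af-x^{2\gamma}\Lambda^2f\big),\qquad \mathcal GF(x)=-\int_0^xt^{-2\nu-1}\int_0^tF(t')\,t'^{\,2\nu+1}\dd t'\dd t .
\end{equation}
This formula bounds $\mathcal GF$ and $x\partial_x\mathcal GF$. Higher derivatives are bounded by induction, using $((x\partial_x)^2+2\nu x\partial_x)\mathcal GF=-x^2F$. It follows that $f=O(1)$, and that $\mathcal G$ maps $O(x^\mu)$ to $O(x^{\mu+2})$ for $\mu\ge0$. The formal series $\sum_j\Phi_jc_j(f)$ also satisfies \eqref{volt}. So (i) at order $K$, applied to $Af$ and $\Lambda^2f$, gives (i) at order $K+2$.

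For $i\le m$, the function $\mathcal L^i\Phi_j^K\varphi$ is a finite sum of monomials in $x$ with nonnegative exponents. Hence $\mathcal L^i(\chi\Phi_j^K\varphi)$ lies in the form domain for all $i\le m$. This proves (ii). \hfill$\Box$

\begin{lem}\label{defect}
There are exponents $0<\mu_0<\mu_1$, with $\mu_0$ not an even integer, and a nonzero differential operator $P$ in $y$, continuous on $D(\Lambda^\infty)$, with the following property. For every $m$ there is $N$ such that, for $f\in D(A^\infty)$,
\begin{equation}\label{dec}
bf=f_m+\chi x^{\mu_0}Pf(0)+\chi\,O(x^{\mu_1}),\qquad \|A^mf_m\|\le C\|A^Nf\| .
\end{equation}
\end{lem}

{\noindent\bf Proof.} The functions $(1-\chi)bf$ and $\chi f$ lie in $D(A^\infty)$ and depend continuously on $f$. So it suffices to treat $\chi\beta f$, and we may subtract a constant from $\beta$. Write $\beta=\sum_i\beta_i(y)x^i$ near $x=0$, and arrange that $\beta_0$ is either zero or nonconstant. Let $k$ be the least index with $\beta_k\not\equiv0$. Let $k'\le\infty$ be the least odd index with this property.

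Suppose first that $\gamma$ is an integer, so that $k'<\infty$ by assumption. Then $f$ has an expansion in even powers, and $\chi x^{2j}\varphi\in D(A^\infty)$ for all $\varphi\in D(\Lambda^\infty)$. We take $\mu_0=k'$ and $P=\beta_{k'}$.

Now suppose that $\gamma$ is not an integer, and put $\mu_0=\min(k',k+s)$. If $k$ is odd, then $\mu_0=k$. If $k$ is even, then $k+s$ is not an even integer. In either case $\mu_0$ is not an even integer.

The exponents in the expansion of $\beta f$ have the form $i+2j+sl$ with $\beta_i\not\equiv0$. Those below $\mu_0$ are even integers that are at least $k$. For each corresponding term $x^{2j}\varphi_j$, subtract $\Phi_j^K\varphi_j$ with $K$ large. After multiplication by $\chi$, the subtracted functions lie in $D(A^m)$, by Lemma \ref{expansion}(ii). Their nonleading terms have exponents $2j+sl\ge k+s$, with equality only if $2j=k$ and $l=1$. What remains is therefore $x^{\mu_0}Pf(0)+O(x^{\mu_1})$ for some $\mu_1>\mu_0$, where
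\[
P\varphi=\left\{\begin{array}{ll}
\beta_{k'}\varphi&{\rm if}\ k'<k+s,\\[1mm]
\beta_{k+s}\varphi+d_0\beta_k\Lambda^2\varphi-d_{k/2}\Lambda^2(\beta_k\varphi)&{\rm if}\ k'\ge k+s .
\end{array}\right.
\]
Here $\beta_{k+s}=0$ if $s$ is not an integer. In the second case $k$ is even. If $k>0$, the coefficient of $\partial_y^2$ in $P$ is $(d_{k/2}-d_0)\beta_k$, which is nonzero by \eqref{dj}. If $k=0$, the coefficient of $\partial_y$ is $2d_0\beta_0'\not\equiv0$. Thus $P\ne0$. \hfill$\Box$

\vspace{2mm}
Set $\theta=(\mu_0+\nu+1)/2$, and let $\Pi_\lambda$ be the spectral projection of $A$ on $[\lambda,\infty)$.

\begin{lem}\label{tails}
There are $\varepsilon\in(0,1)$ and $N$ such that, for $f\in D(A^\infty)$ and $\lambda\ge1$,
\begin{equation}\label{tail}
c[f]-C\lambda^{-\varepsilon}\|A^Nf\|\le\lambda^\theta\|\Pi_\lambda bf\|\le C[f]+C\lambda^{-\varepsilon}\|A^Nf\| .
\end{equation}
\end{lem}

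{\noindent\bf Proof.} Fix an integer $m>(\mu_1+\nu+3)/2$. Let $\mu\in\{\mu_0,\mu_1\}$, and split a function $\chi O(x^\mu)$ by a smooth cut-off at $x\sim\lambda^{-1/2}$. Up to a factor $C\|A^Nf\|$, the inner part has norm at most $\lambda^{-(\mu+\nu+1)/2}$, and $A^m$ applied to the outer part has norm at most $\lambda^{m-(\mu+\nu+1)/2}$. Hence
\[
\|\Pi_\lambda\chi O(x^\mu)\|\le C\lambda^{-(\mu+\nu+1)/2}\|A^Nf\|.
\]
So the first and last terms of \eqref{dec} contribute only to the errors in \eqref{tail}.

It remains to treat $w=\chi x^{\mu_0}\varphi$, where $\varphi=Pf(0)\ne0$. Put $|\varphi|_*=|\Lambda^{2m}\varphi|$. In the preceding computation, every term that contains $\Lambda^2$ carries an extra factor $x^s\le x^2$. Therefore
\begin{equation}\label{tailw}
\|\Pi_\lambda w\|\le C\lambda^{-\theta}\big(|\varphi|+\lambda^{-1}|\varphi|_*\big),
\end{equation}
which proves the upper bound.

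For the lower bound, let $j=\lfloor\mu_0/2\rfloor+1$ and $\vartheta=j-\mu_0/2\in(0,1)$. By \eqref{bern}, a function with spectrum in $[\lambda',2\lambda')$ has supremum at most $C\lambda'^{(\nu+1)/2}$ times its norm. Summing over dyadic $\lambda'\le\lambda$ and using \eqref{tailw}, we get
\[
\sup_x|A^j(w-\Pi_\lambda w)(x)|\le C_1\big(\lambda^\vartheta|\varphi|+|\varphi|_*\big).
\]
On the other hand, for $x<a/3$,
\[
|\mathcal L^jw(x)-c_*x^{-2\vartheta}\varphi|\le C|\varphi|_*,\qquad c_*=(-1)^j\prod_{i=0}^{j-1}p(\mu_0-2i)\ne0 .
\]
Choose $\delta<a/6$ with $|c_*|(2\delta)^{-2\vartheta}\ge2C_1$. Take a nonzero $\psi\ge0$ in $C_0^\infty(\delta,2\delta)$, and put $\Psi=\psi(\sqrt\lambda\,x)\varphi/|\varphi|$. Then
\begin{align*}
|\langle\Pi_\lambda w,A^j\Psi\rangle|&=|\langle\mathcal L^jw-A^j(w-\Pi_\lambda w),\Psi\rangle|\ge\lambda^{-\nu-1}\big(c\lambda^\vartheta|\varphi|-C|\varphi|_*\big),\\
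\|A^j\Psi\|&\le C\lambda^{j-(\nu+1)/2}\big(1+\lambda^{-1}|\varphi|_*/|\varphi|\big).
\end{align*}
If $|\varphi|\ge C_2\lambda^{-\vartheta}|\varphi|_*$ with $C_2$ large, these two bounds give $\|\Pi_\lambda w\|\ge c\lambda^{-\theta}|\varphi|$. So in every case $\lambda^\theta\|\Pi_\lambda w\|\ge c(|\varphi|-C_2\lambda^{-\vartheta}|\varphi|_*)$. \hfill$\Box$

\vspace{2mm}
{\noindent\bf Proof of Theorem \ref{main1}.} The bound on $[f]$ follows from Lemma \ref{expansion}. Put $f=S(\tau)z$, so that $\|A^if\|\le C_in^i\|z\|$. Fix an integer $m>\theta+1$, and let $n\ge2m$. Taylor's formula for $S(\rho-t)f$ gives
\[
\Big\|Rf-\sum_{i<m}\psi_i(A)\,bA^if\Big\|\le C\rho^m\|A^mf\|,\qquad \psi_i(\lambda)=\frac1{i!}\int_0^\rho h(t)(t-\rho)^ie^{-\lambda t}\dd t .
\]
The orthogonality of $h$ implies $|\psi_i(\lambda)|\le\rho^i\min(1,\rho\lambda)^m$. Summing the upper bound in \eqref{tail} over dyadic $\lambda$, we obtain
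\[
\|\psi_i(A)bA^if\|\le C\rho^{i+\theta}\big([A^if]+\rho^\varepsilon\|A^{N+i}f\|\big).
\]
After enlarging $N$, this proves \eqref{up}. It also shows that only the term $i=0$ matters in \eqref{low}.

Put $\lambda_1=8n^2/\rho$. For $\lambda\ge\lambda_1$, one integration by parts gives
\[
\psi_0(\lambda)\ge\frac1{\rho\lambda}\Big(1-e^{-\rho\lambda}-\frac{n(n+1)}{\rho\lambda}\Big)\ge\frac1{2\rho\lambda}.
\]
For a sufficiently large fixed $M_1$, the two sides of \eqref{tail} yield
\[
\|(\Pi_{\lambda_1}-\Pi_{M_1\lambda_1})bf\|\ge\lambda_1^{-\theta}\big(c[f]-C\lambda_1^{-\varepsilon}\|A^Nf\|\big).
\]
Since $\psi_0\ge cn^{-2}$ on $[\lambda_1,M_1\lambda_1]$, we obtain \eqref{low}.

To prove \eqref{loc}, take $\zeta(x)$ of Gevrey class $2$, compactly supported in $(0,2a/3)$ and equal to $1$ near $[a/4,3a/5]$. Identity \eqref{ims} with exponential weights gives the Davies--Gaffney bound $\|(1-\zeta)S(t)\one_{\omega'}\|\le Ce^{-c/t}$. Since $\rho\le\tau$, this controls the contribution of $(1-\zeta)b$ to $R$.

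For the contribution of $\zeta b$, we use interior analyticity. A solution $U$ of a fixed elliptic equation with analytic coefficients satisfies $|\partial^iU|\le C^{|i|+1}|i|!\,\|U\|_{L^2}$ on compact subsets \cite[Section 7.5]{H}. We apply this to $U(\xi)=\cosh(\xi\sqrt A)S(t)z$, $|\xi|<1$, extended periodically in $y$. It solves $\partial_\xi^2U=\mathcal LU$, and $\|U(\xi)\|\le e^{1/(4t)}\|z\|$. As $b$ is analytic near ${\rm supp}\,\zeta$, Leibniz' rule gives
\[
\|A^i\zeta bS(t)\|\le C^{i+1}((2i)!)^2e^{1/(4t)},\qquad i\ge0 .
\]
Let $F(t)=S(t)\zeta bS(\tau+\rho-t)z$ for $t\in[0,\rho]$. We have $\tau\ge1/n$ and $\|A^iS(\tau/2)\|\le(2n^2)^i$ for $i\le n$. Hence
\[
\|F^{(n)}(t)\|\le\sum_{i=0}^n\binom ni\|A^i\zeta bS(\tau/2)\|\,\|A^{n-i}S(\tau/2)\|\,\|z\|\le(Cn)^{4n}\|z\| .
\]
Subtracting the Taylor polynomial of $F$ of degree $n-1$, we find for large $n$ that
\[
\Big\|\int_0^\rho hF\,\dd t\Big\|\le\rho^n(Cn)^{4n}\|z\|\le e^{-n}\|z\|\le e^{-1/\tau}\|z\| .
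\]
This proves \eqref{loc}. \hfill$\Box$

\subsection{Estimate for the backward equation with a Gaussian weight}

In this subsection $\gamma=1$ and (B) holds. We replace $Y$ by the span of the first finitely many sine modes, and $\alpha,\beta$ by their compressions to this space. Thus $\Lambda$ is bounded. \emph{No constant in the estimates below depends on the number of modes.}

Choose $a<a_1<a_2<1$ with $[0,a_2^2]\subset\mathcal U$ and $a_2^2/2<r$. Let $\chi_0(x)$ be smooth and nonincreasing, equal to $1$ on $[0,a]$ and to $0$ on $[a_2,1]$.

\begin{thm}\label{main2}
For every $\epsilon\in(0,T)$ there is $C$ such that all solutions of \eqref{adj} satisfy
\[
\E\big\|\chi_0\,e^{-a_2^2\Lambda/2}v(t)\big\|^2\le C\mathcal O^2,\qquad 0\le t\le T-\epsilon .
\]
\end{thm}

Multiplication by $e^{in\pi y}$ changes the modulus of a frequency by at most $\pi|n|$. The $n$-th Fourier coefficient of a function $F$ as in (B) is at most $Me^{-r\pi|n|}$. Hence, for fixed $r'<r$,
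\begin{equation}\label{conj}
\|e^{\zeta\Lambda}F(z,\cdot)e^{-\zeta\Lambda}\|_{Y\to Y}\le C\qquad{\rm for}\ z\in\mathcal U,\ \zeta\in\mathbb C,\ |{\rm Re}\,\zeta|\le r' .
\end{equation}
For $x\le a_2$, introduce the weight $\Theta=e^{(x^2-a_2^2)\Lambda/2}$, which is a contraction on $Y$, and put
\[
w=\Theta v,\quad W=\Theta V,\quad \tilde\alpha=\Theta\alpha\Theta^{-1},\quad\tilde\beta=\Theta\beta\Theta^{-1},\quad D=x^{-1}\partial_x .
\]
In the variable $z=x^2$ we have $D=2\partial_z$. By \eqref{conj}, the operators $\tilde\alpha,\tilde\beta$ are bounded and holomorphic in $z$ near $[0,a_2^2]$. Cauchy's estimates give a constant $M_2$ with
\begin{equation}\label{cauchy}
\|D^j\tilde\alpha\|_{Y\to Y}+\|D^j\tilde\beta\|_{Y\to Y}\le M_2^{j+1}j! .
\end{equation}
Write $w_k=D^kw$ and $W_k=D^kW$. Let $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$ refer to the measure $x^{\kappa+2k-1}\dd x$.

\begin{lem}\label{energy}
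Let $\phi(x,t)\ge0$ be Lipschitz, nonincreasing in $x$, and zero for $x\ge a_2$. For $k\ge0$ and $0\le t<t'<T$,
\begin{align}
&\E\|\phi w_k(t)\|_k^2+\E\int_t^{t'}\big(2\|\partial_x(\phi w_k)\|_k^2+\|\phi W_k\|_k^2\big)\dd\tau\le\E\|\phi w_k(t')\|_k^2\nonumber\\
&\qquad+2\E\int_t^{t'}\Big(\big\langle(\phi_x^2-\phi\phi_t)w_k,w_k\big\rangle_k+\big\langle\phi^2w_k,D^k(\tilde\alpha w+\tilde\beta W)\big\rangle_k\Big)\dd\tau .\label{en}
\end{align}
\end{lem}

{\noindent\bf Proof.} A direct computation gives $\Theta\mathcal L\Theta^{-1}=L+2\Lambda x\partial_x+\kappa\Lambda$. Let $L_k$ be $L$ with $\nu$ replaced by $\nu+k$. Then $DL_k=L_{k+1}D$ and $Dx\partial_x=(x\partial_x+2)D$. Consequently
\begin{equation}\label{wk}
\dd w_k=\big(L_kw_k+2\Lambda x\partial_xw_k+(\kappa+4k)\Lambda w_k-D^k(\tilde\alpha w+\tilde\beta W)\big)\dd t+W_k\dd B .
\end{equation}

We first check the regularity needed for It\^o's formula. On the half-line, the Hankel transform gives $\|D^kf\|_k=\|L^{k/2}f\|$. So smooth compactly supported functions of $x^2$ are multipliers of $\mathcal H^k=D(L^{k/2})$, and $x\partial_x=x^2D$ maps $\mathcal H^{k+1}$ to $\mathcal H^k$ locally. Suppose that $(w,W)\in L^2_{\mathcal F}(\mathcal H^{k+1})\times L^2_{\mathcal F}(\mathcal H^k)$ locally in $t<T$ and in a neighbourhood of $[0,a_2]$. This holds for $k=0$. A cut-off of $w$ then solves a backward equation with generator $L$, zero final value and source in $L^2_{\mathcal F}(\mathcal H^k)$. The energy estimate for that equation improves $k$ by one. So the regularity holds for all $k$.

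Now apply It\^o's formula to $\|\phi w_k\|_k^2$, and use the analogue of \eqref{ims} for $L_k$. After an integration by parts, the terms containing $\Lambda$ add up to
\[
\int\big(4k\phi^2-2x(\phi^2)_x\big)|\Lambda^{1/2}w_k|^2x^{\kappa+2k-1}\dd x\ge0 .
\]
Dropping them gives \eqref{en}. \hfill$\Box$

\begin{lem}\label{analytic}
Let $0<\delta\le1$ and $0\le t<T-2\delta$, and put $p_0^2=\E\int_t^{t+2\delta}\|\one_{x<a_2}w\|^2\dd\tau$. Regard $w$ as a function of $z=x^2$ with values in $\mathcal Y=L^2(\Omega\times(t,t+\delta);Y)$. Then $w$ extends holomorphically to a fixed neighbourhood of $[0,a_1^2]$, where it is bounded by $Ce^{1/\delta}p_0$.
\end{lem}

{\noindent\bf Proof.} Fix an integer $n\ge1/\delta$. For $0\le k\le n$ set
\[
\mathcal Q_k=\big(0,a_2-(a_2-a_1)k/n\big)\times\big(t,t+2\delta-\delta k/n\big).
\]
Let $p_k$ be the norm of $w_k$ on $\Omega\times\mathcal Q_k$, and let $q_k$ be the norm of $W_k$ on $\Omega\times\mathcal Q_{k+1}$, both with the weight $x^{\kappa+2k-1}$.

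Use \eqref{en} with $t'=t+2\delta$. Choose $0\le\phi\le1$ equal to $1$ on $\mathcal Q_{k+1}$ and zero outside $\mathcal Q_k$, with $\phi_x^2+|\phi_t|\le Cn^2$. Note that $\partial_xw_k=xw_{k+1}$, and that the weights decrease as $k$ increases. Expand $D^k(\tilde\alpha w+\tilde\beta W)$ by Leibniz' rule, use \eqref{cauchy} and $\binom kjj!\le n^j$, and absorb the term $\tilde\beta W_k$ by Young's inequality. For $k<n$ we obtain
\[
p_{k+1}^2+q_k^2\le Cn^2p_k^2+Cp_k\sum_{j=1}^k(M_2n)^j(p_{k-j}+q_{k-j}).
\]
Suppose that $p_i\le(C_0n)^ip_0$ for $i\le k$ and $q_i\le(C_0n)^{i+1}p_0$ for $i<k$, where $C_0\ge2M_2+1$. Then the right side is at most $C'n^2(C_0n)^{2k}p_0^2$, with $C'$ independent of $C_0$. If $C_0^2\ge C'$, the induction continues up to $k=n$.

For a given $k$, take $n=\max(k,\lceil1/\delta\rceil)$ and use $n^k\le k!\,e^n$. With $z_1=a_1^2$ and $\mathcal K=e^{1/\delta}p_0$, this gives
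\begin{equation}\label{weighted}
\Big(\int_0^{z_1}\|\partial_z^kw\|_{\mathcal Y}^2\,z^{\nu+k}\dd z\Big)^{1/2}\le C^{k+1}k!\,\mathcal K,\qquad k\ge0 .
\end{equation}

It remains to remove the weight. Sobolev's inequality on $(z_1/2,z_1)$ gives $\|\partial_z^kw(z_1)\|_{\mathcal Y}\le C^{k+1}k!\,\mathcal K$. Put $l=k+\lceil\nu\rceil+2$. For $0<z<z_1$, Taylor's formula at $z_1$ yields
\[
\|\partial_z^kw(z)\|_{\mathcal Y}\le\sum_{j<l}\frac{\|\partial_z^{k+j}w(z_1)\|_{\mathcal Y}}{j!}+\frac1{(l-1)!}\int_0^{z_1}\xi^{l-1}\|\partial_z^{k+l}w(\xi)\|_{\mathcal Y}\,\dd\xi .
\]
Since $2(l-1)\ge\nu+k+l$, the integral is controlled by \eqref{weighted}. Using $(k+j)!\le2^{k+j}k!\,j!$, we conclude that $\|\partial_z^kw(z)\|_{\mathcal Y}\le C^{k+1}k!\,\mathcal K$ on $(0,z_1]$. \hfill$\Box$

\vspace{2mm}
{\noindent\bf Proof of Theorem \ref{main2}.} We use propagation of smallness in the following form, see \cite[Theorem 4]{AEWZ}. Let $F$ be holomorphic and bounded by $\mathcal K$ in a fixed neighbourhood of a compact interval, and let $E$ be a fixed subinterval. Then $|F|\le C\|F\|_{L^2(E)}^\vartheta\mathcal K^{1-\vartheta}$ on the whole interval, with $C$ and $\vartheta\in(0,1)$ independent of $F$. Taking scalar products extends this to Hilbert-valued $F$.

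Apply it to $w$ with $E=(a^2,a_1^2)$. Since $|w|\le|v|$ for $x\le a_2$, Lemma \ref{analytic} gives
\begin{equation}\label{interp}
\E\int_t^{t+\delta}\|\one_{x<a}w\|^2\dd\tau\le Ce^{2/\delta}\mathcal O^{2\vartheta}p_0^{2(1-\vartheta)} .
\end{equation}
Let $\mathcal N(t)=\E\|\chi_0w(t)\|^2$. By \eqref{en} with $k=0$, $\phi=\chi_0$, and Gronwall's lemma, we have $\mathcal N(t)\le C(\mathcal N(t')+\mathcal O^2)$ for $t\le t'<T$. Therefore
\[
p_0^2\le C\big(\mathcal N(t+2\delta)+\mathcal O^2\big),\qquad \mathcal N(t)\le\frac C\delta\Big(\E\int_t^{t+\delta}\|\one_{x<a}w\|^2\dd\tau+\mathcal O^2\Big).
\]
These inequalities remain true if $\mathcal O$ is increased, so we may assume $\mathcal O>0$. Together with \eqref{interp}, they show that the bounded function $\ell(t)=\log(1+\mathcal N(t)/\mathcal O^2)$ satisfies
\[
\ell(t)\le C/\delta+(1-\vartheta)\ell(t+2\delta).
\]
Iterate this with $\delta_i=\delta_0(1-\vartheta/2)^i$, where $\delta_0\le1$ and $2\sum_i\delta_i<\epsilon$. For $t\le T-\epsilon$ we get $\ell(t)\le C\sum_i(1-\vartheta)^i/\delta_i<\infty$, that is, $\mathcal N(t)\le C\mathcal O^2$. Since $|e^{-a_2^2\Lambda/2}v|\le|w|$, the theorem follows. \hfill$\Box$

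\section{Proof of Theorem \ref{T1}}

We keep the notation of Section 3.1.

\vspace{2mm}
{\noindent\bf Proof.} {\it Step 1. Localization.} Since $P\ne0$, we have $P\sin\eta y\ne0$ for some $\eta\in\{\pi,2\pi,\dots\}$. Also $\varphi_\eta(0)\ne0$, because otherwise the Volterra equation \eqref{volt} would give $\varphi_\eta=0$. Take $u_0=\varphi_\eta\sin\eta y$. Then $f=\chi u_0$ lies in $D(A^\infty)$, and $[f]>0$.

Suppose that $u(T)=0$ in $I\setminus\omega$, $\mathbb P$-a.s., for some $T$ and $g$. Then $U=\chi u$ solves
\begin{equation}\label{U}
\dd U+AU\dd t=\tilde g\,\dd t+bU\dd B,\qquad U(0)=f,\quad U(T)=0,
\end{equation}
where $\tilde g=L(\chi u)-\chi Lu\in L^2_{\mathcal F}(0,T;H)$ is supported in $a/3\le x\le a/2$. Extend $U$ and $\tilde g$ by zero for $t>T$.

For any starting time $t$, let $U^c$ solve the equation in \eqref{U} with $U^c(t)=0$. Apply It\^o's formula and \eqref{ims} with $\phi=\exp(\mu\,{\rm dist}(x,[a/3,a/2]))$. For $\ell\le1$ this gives $\E\|\phi U^c(t+\ell)\|^2\le C_ge^{2\mu^2\ell}$, where $C_g$ denotes constants depending on $\tilde g$. Taking $\mu=0$, and then $\mu$ equal to a small multiple of $1/\ell$, we get
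\begin{equation}\label{junk}
\E\|U^c(t+\ell)\|^2\le C_g,\qquad \E\|\one_{I\setminus\omega'}U^c(t+\ell)\|^2\le C_ge^{-c/\ell}.
\end{equation}

{\it Step 2. A deterministic recursion.} With the constants of Theorem \ref{main1}, put
\[
K=6\theta+8,\quad K_1=15+\frac{3N+2K+1}\varepsilon,\quad K_2=K_1\theta+2K,\quad K_3=K_1+2K_2+1 .
\]
We shall choose first $\delta>0$ and then a large integer $j_0$. Divide the integers $j\ge j_0$ into blocks $[J,J^2)$, where $J=j_0,j_0^2,j_0^4,\dots$. For $j\in[J,J^2)$ set
\[
\tau_j=\frac\delta{j\log j},\qquad\rho_j=J^{-K_1},
\]
and define $h_j,R_j$ by \eqref{filter} with $n=J^3$ and $\rho=\rho_j$. If $j_0$ is large, then $\rho_j\le\tau_j$, and Theorem \ref{main1} applies to $R_J$ for all $\tau\in[\tau_{J^2},2\tau_J]$.

Let $t_{j_0}=0$ and $t_{j+1}=t_j+2\tau_j+2\rho_j$. Since $\sum\tau_j=\infty$, we have $t_j\to\infty$. Put $m_j=t_{j+1}-\rho_j$ and
\[
\xi_j=\rho_j\int_{m_j-\rho_j}^{m_j}h_j(m_j-t)\dd B(t)\int_{m_j}^{m_j+\rho_j}h_j(t-m_j)\dd B(t),\qquad X_j=\E\big[\xi_{j_0}\cdots\xi_{j-1}U(t_j)\big].
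\]
The $\xi_j$ are independent, $\E\xi_j^2\le1$, and $X_{j_0}=f$.

On $[t_j,t_{j+1}]$ write $U=U^0+U^c$, where $U^0$ solves the equation without $\tilde g$ and $U^0(t_j)=U(t_j)$. For $t_j\le t\le t'$ and deterministic $k\in L^2(t,t')$, Duhamel's formula and It\^o's isometry give $\E[U^0(t')|\mathcal F_t]=S(t'-t)U^0(t)$ and
\[
\E\Big[U^0(t')\int_t^{t'}k\,\dd B\,\Big|\,\mathcal F_t\Big]=\int_t^{t'}k(\tau)S(t'-\tau)\,b\,S(\tau-t)U^0(t)\,\dd\tau .
\]
So the first integral in $\xi_j$ produces the operator $R_j$, and the second produces its adjoint $R_j^*$. Hence
\[
X_{j+1}=\rho_jR_j^*R_jS(2\tau_j)X_j+E_{j+1},\qquad E_{j+1}=\E\big[\xi_{j_0}\cdots\xi_jU^c(t_{j+1})\big].
\]
Put $E_{j_0}=0$ and define
\[
z_j=S(\tau_j)(X_j-E_j),\qquad y_j=R_jS(\tau_j)z_j,\qquad e_j=R_jS(2\tau_j)E_j .
\]
Then
\begin{equation}\label{rec}
y_j+e_j=R_jS(2\tau_j)X_j,\qquad z_{j+1}=\rho_jS(\tau_{j+1})R_j^*(y_j+e_j).
\end{equation}
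Split $E_j$ into its parts inside and outside $\omega'$. The Cauchy--Schwarz inequality, \eqref{junk}, \eqref{loc} and $\|R_j\|\le\|b\|_\infty$ give
\[
\|e_j\|\le C_ge^{-c_0/\tau_j},
\]
with $c_0>0$ independent of $\delta$ and $j_0$. We now fix $\delta=c_0/(K_3+1)$, so that
\begin{equation}\label{err}
\|e_j\|\le C_g\,j^{-(K_3+1)j}.
\end{equation}

{\it Step 3. Monotonicity.} Suppose that, for some $j$,
\begin{equation}\label{good}
y_j\ne0,\qquad\|e_j\|\le j^{-2}\|y_j\|,
\end{equation}
and put $q_j=\|y_j\|/\|z_j\|$. Since $\tau_{j+1}\le\tau_j$, \eqref{rec} implies
\begin{align*}
\|z_{j+1}\|\,\|z_j\|&\ge\rho_j\big\langle S(\tau_j)R_j^*(y_j+e_j),z_j\big\rangle\ge\rho_j(1-j^{-2})\|y_j\|^2,\\
\|z_{j+1}\|^2&=\rho_j\big\langle y_j+e_j,R_jS(\tau_{j+1})z_{j+1}\big\rangle\le\rho_j(1+j^{-2})\|y_j\|\,\|R_jS(\tau_{j+1})z_{j+1}\| .
\end{align*}
Therefore
\begin{equation}\label{mono}
\|z_{j+1}\|\ge\tfrac12\rho_jq_j^2\|z_j\|,\qquad\frac{\|R_jS(\tau_{j+1})z_{j+1}\|}{\|z_{j+1}\|}\ge(1-2j^{-2})q_j .
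\end{equation}

{\it Step 4. Induction over the blocks.} We claim that, for $j_0$ large, \eqref{good} holds for all $j\ge j_0$, and that the first index $J$ of each block satisfies
\begin{equation}\label{block}
[S(\tau_J)z_J]\ge J^{-K}\|z_J\|,\qquad\|z_J\|\ge J^{-K_3J}.
\end{equation}
For $J=j_0$, \eqref{block} holds because $z_{j_0}=S(\tau_{j_0})f$ and $[S(\tau)f]\to[f]>0$ as $\tau\to0$.

Assume \eqref{block} for some $J$. The error terms in \eqref{up} and \eqref{low} are at most $CJ^{-2K-1}\|z\|$. So \eqref{low} gives
\[
\rho_J^{-\theta}q_J\ge cJ^{-6\theta-6-K}-CJ^{-2K-1}\ge2J^{-2K+1}.
\]
The operator $R_j$ is constant on the block, and $\prod_{j\ge j_0}(1-2j^{-2})\ge\frac12$. Let $j\in[J,J^2)$, and suppose that \eqref{good} holds for the earlier indices of the block. Then \eqref{mono} and $\rho_j\ge j^{-K_1}$ give
\[
q_j\ge\rho_J^\theta J^{-2K+1}\ge j^{-K_2},\qquad\|z_j\|\ge j^{-K_3j}.
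\]
Thus $\|y_j\|\ge j^{-K_2-K_3j}$, and \eqref{err} yields \eqref{good} for the index $j$. So \eqref{good} holds on the whole block.

At the end of the block, \eqref{mono} gives the second inequality of \eqref{block} for $J^2$, and also
\[
\|R_JS(\tau_{J^2})z_{J^2}\|\ge\rho_J^\theta J^{-2K+1}\|z_{J^2}\| .
\]
By \eqref{up},
\[
[S(\tau_{J^2})z_{J^2}]\ge(cJ^{-2K+1}-CJ^{-2K-1})\|z_{J^2}\|\ge J^{-2K}\|z_{J^2}\|.
\]
This is the first inequality of \eqref{block} for $J^2$, and the claim is proved.

Finally, take $j$ with $t_j\ge T$. Then $X_j=0$, so $y_j+e_j=0$ by \eqref{rec}. This contradicts \eqref{good}. \hfill$\Box$

\section{Proof of Theorem \ref{T2}}

{\noindent\bf Proof.} We must prove \eqref{obs}. The compressions of $\alpha$ and $\beta$ to the first sine modes are uniformly bounded and converge strongly. By the energy estimate, the solutions of the compressed equations, with projected final data, converge to $v$ in $C([0,T];L^2(\Omega;H))$. So it suffices to work in the setting of Section 3.2, with constants independent of the number of modes.

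Since $T>T_*$, we can choose $a_2$ close to $a$ and $\epsilon>0$ such that $T_2:=a_2^2/(2\kappa)\le T-2\epsilon$. Fix $t_1\in(0,\epsilon)$. For $t\in[t_1,t_1+T_2]$ put
\[
(\hat v,\hat V)=e^{-\kappa(t-t_1)\Lambda}(v,V).
\]
This pair solves \eqref{adj} with $A$ replaced by $A-\kappa\Lambda$ and with conjugated coefficients. Since $\kappa T_2=a_2^2/2<r$, these coefficients are bounded for $x\le a_2$, by \eqref{conj}. Moreover $A-\kappa\Lambda\ge0$, by Lemma \ref{basic}(ii). Hence It\^o's formula, \eqref{ims} and Young's inequality give
\[
\frac{\dd}{\dd t}\E\|\chi_0\hat v\|^2\ge-C\E\|\chi_0\hat v\|^2-2\E\|\chi_0'v\|^2 .
\]
The function $\chi_0'$ vanishes outside $\omega$. By Gronwall's lemma and Theorem \ref{main2},
\[
\E\|\chi_0v(t_1)\|^2\le C\E\big\|\chi_0e^{-a_2^2\Lambda/2}v(t_1+T_2)\big\|^2+C\mathcal O^2\le C\mathcal O^2 .
\]
The energy estimate for \eqref{adj} gives $\|v(0)\|^2\le C\E\|v(t_1)\|^2$. Averaging over $t_1$, we obtain
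\[
\|v(0)\|^2\le\frac C\epsilon\int_0^\epsilon\big(\E\|\chi_0v(t_1)\|^2+\E\|\one_\omega v(t_1)\|^2\big)\dd t_1\le C\mathcal O^2 .
\]
This is \eqref{obs}. \hfill$\Box$

\vspace{2mm}
{\noindent\bf Proof of Corollary \ref{Cor}.} If $\gamma>1$, apply Lemma \ref{det}. If $\gamma<1$, or if $\gamma=1$ and $\beta$ is not even in $x$, apply Theorem \ref{T1}. If $\gamma=1$ and $\beta$ is even in $x$, then $\beta$ is a holomorphic function of $(x^2,y)$ near $[0,a^2]\times\{|{\rm Im}\,y|\le a^2/2\}$. By periodicity and compactness, (B) holds. Theorem \ref{T2} and Lemma \ref{det} then give $T_{\min}=T_*$. \hfill$\Box$

\section{Proof of Theorem \ref{T3}}

We construct adjoint solutions that use the noise to pass through the frequencies $\eta,2\eta,3\eta,\dots$. Each passage costs a factor close to $e^{r\eta}$, and it reduces the part seen in $\omega$ by $e^{-a^2\eta/2}$.

\vspace{2mm}
{\noindent\bf Proof.} If $a^2/2<r$, then every $\beta\in\mathcal A_r$ satisfies (B), and $T_{\min}=T_*$ by Theorem \ref{T2} and Lemma \ref{det}.

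Now fix $a$ with $d:=a^2/2>r$. For positive integers $T$ and $m$, let $\mathcal C_{T,m}$ be the set of $\beta\in\mathcal A_r$ for which \eqref{obs} holds with constant $m$. This set is closed, because solutions of \eqref{adj} depend continuously on $\beta\in L^\infty$. Every $\beta$ with $T_{\min}<\infty$ lies in some $\mathcal C_{T,m}$. Also $T_{\min}$ is nondecreasing in $a$, so it is enough to consider rational $a$. By Baire's theorem, it suffices to show that each $\mathcal C_{T,m}$ has empty interior.

{\it Step 1. Construction.} Cosine polynomials are dense in $\mathcal A_r$. Let $\beta^0$ be one, with frequencies at most $\eta_0$. Fix $r_1\in(r,d)$. For a large multiple $\eta$ of $\pi$, put
\[
\beta=\beta^0+2e^{-r_1\eta}\cos\eta y .
\]
Then $\beta\to\beta^0$ in $\mathcal A_r$ as $\eta\to\infty$. We show that $\beta\notin\mathcal C_{T,m}$ for large $\eta$.

The harmonic series diverges, so there is a partition $0=t_0<t_1<\dots<t_K=T$, independent of $\eta$, such that
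\begin{equation}\label{harm}
\Delta_k:=t_k-t_{k-1}\le\frac{d-r_1}{\kappa k},\qquad1\le k\le K .
\end{equation}
For $1\le k<K$ let $\mathcal I_k=[t_k,t_k+1/\eta]$. These intervals are disjoint subsets of $(0,T)$ when $\eta$ is large. Define
\begin{align*}
&f_K(t)=S(T-t)\big(\Gamma_{K\eta}\sin K\eta y\big),&&f_k(t)=\eta\int_t^T\one_{\mathcal I_k}(\tau)S(\tau-t)\beta f_{k+1}(\tau)\dd\tau,\\
&\Xi_1=1,&&\Xi_{k+1}(t)=\eta\int_0^t\one_{\mathcal I_k}\Xi_k\,\dd B .
\end{align*}
By It\^o's formula, the pair
\[
v=\sum_{k=1}^K\Xi_kf_k,\qquad V=\eta\sum_{k=1}^{K-1}\one_{\mathcal I_k}\Xi_kf_{k+1}
\]
solves \eqref{adj}, and $v(0)=f_1(0)$. We have $\E\,\Xi_k^2\le\eta^K$, and $\Xi_kf_k$ vanishes unless $t_{k-1}\le t\le t_k+1/\eta$.

Multiplication by $\beta$ shifts a sine frequency in one of two ways: by at most $\eta_0$, with a bounded coefficient, or by $\pm\eta$, with coefficient $e^{-r_1\eta}$. So $f_k(t)$ is a sum over a bounded number of sequences $\eta_K=K\eta,\eta_{K-1},\dots,\eta_k$. Each sequence contributes the product of its coefficients times an integral of
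\begin{equation}\label{path}
\big(S_{\eta_k}(s_k-t)S_{\eta_{k+1}}(s_{k+1}-s_k)\cdots S_{\eta_K}(s_K-s_{K-1})\Gamma_{K\eta}\big)\sin\eta_ky .
\end{equation}
Here $s_K=T$, and the integral is over $s_i\in\mathcal I_i\cap[t,T]$, $k\le i<K$, with the measures $\eta\,\dd s_i$. Set
\[
\mathcal E=r_1(K-1)+\kappa\sum_{i=1}^Ki\Delta_i .
\]

{\it Step 2. Lower bound for $v(0)$.} Only the sequence $\eta_i=i\eta$ contributes to the mode $\sin\eta y$ of $f_1(0)$. Its coefficient is $e^{-r_1\eta(K-1)}$. Put $s_0=0$. By Lemma \ref{basic}(ii), the operator
\[
e^{\lambda_{i\eta}(s_i-s_{i-1})}S_{i\eta}(s_i-s_{i-1})
\]
differs from the projection on $\varphi_{i\eta}$ by $o(1)$ in norm, uniformly in the times $s_i$. The same lemma gives
\[
\langle\varphi_{i\eta},\varphi_{(i+1)\eta}\rangle\to\Big(\frac{2\sqrt{i(i+1)}}{2i+1}\Big)^{\nu+1}>0 .
\]
Take the scalar product of \eqref{path}, for $k=1$ and $t=0$, with $\varphi_\eta\sin\eta y$. Since $\|\Gamma_{K\eta}\|\ge c\eta^{-(\nu+1)/2}$, we obtain
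\begin{equation}\label{v0}
\|v(0)\|\ge e^{-\eta\mathcal E-o(\eta)} .
\end{equation}

{\it Step 3. Upper bound in $\omega$.} Consider any sequence that contributes to $f_k(t)$, where $t_{k-1}\le t\le t_k+1/\eta$. There are integers $n_i\ge i$ with $|\eta_i-n_i\eta|\le K\eta_0$. Put $l_i=\min(n_i,\dots,n_K)$. Then $i\le l_i\le l_{i+1}\le K$, and the product of the coefficients is at most $Ce^{-r_1\eta(K-l_k)}$ in modulus.

Apply \eqref{comp} to the factors of \eqref{path} from right to left, with $\mu=l_i\eta-K\eta_0$. This is possible because the semigroups preserve positivity and $\Gamma_\mu$ decreases with $\mu$. For $x>a$, the contribution of the sequence is therefore at most
\[
C\exp\Big(-\eta\Big[r_1(K-l_k)+dl_k+\kappa\sum_{i>k}l_i\Delta_i\Big]\Big).
\]
Since $d>r_1$ and $l_i\ge i$, the expression in square brackets is at least
\[
r_1(K-k)+dk+\kappa\sum_{i>k}i\Delta_i=\mathcal E+r_1+k(d-r_1)-\kappa\sum_{i\le k}i\Delta_i\ge\mathcal E+r_1,
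\]
where the last step uses \eqref{harm}. Hence $\mathcal O\le C\eta^{K/2}e^{-\eta(\mathcal E+r_1)}$. Together with \eqref{v0}, this gives $\|v(0)\|/\mathcal O\to\infty$ as $\eta\to\infty$. So $\beta\notin\mathcal C_{T,m}$ for large $\eta$, and $\mathcal C_{T,m}$ has empty interior. \hfill$\Box$

\end{document}
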